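\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Convergence of PhiBE-Flow from\\ Two Applications of Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of a diffusion is transported by a velocity field, which PhiBE-Flow
estimates from trajectories recorded on a time grid. Shang, Liu and Zhu
proved that this estimator converges, using a net of the sphere,
Bernstein's inequality, and union bounds over directions and coordinates.
We give a proof that needs none of these tools. Jensen's inequality bounds
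the hyperbolic cosine of each relevant norm by an average of scalar
hyperbolic cosines, and Markov's inequality completes the argument. The
proof is self-contained, keeps the original assumptions, and gives explicit
constants. For $p$ basis fields and failure probability $\delta$, it also
improves the factor $\log(2p/\delta)$ in the error bound to $\log(4/\delta)$.
\end{abstract}

\noindent\textbf{Keywords:} Probability flows, Stochastic dynamical systems,
Finite-sample convergence, Convexity

\section{Introduction}

Measurements of a stochastic system arrive on a time grid, although its law
keeps moving between them. PhiBE-Flow, introduced by \citet{shang2026},
recovers this motion by fitting the probability velocity of a stochastic
differential equation (SDE) to the observed increments. Its main guarantee
concerns $N$ independent trajectories, a sampling interval $\Delta t$, and
a linear model with $p$ basis fields. With probability at least $1-\delta$,
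the velocity error is at most of order
\[
\Delta t+\sqrt{\frac{p\log(2p/\delta)}{N\Delta t}}
\qquad\text{once }N\gtrsim p\log(2p/\delta).
\]

The first term follows quickly from the short-time expansions that the
theorem assumes. The work lies in the second. One must bound the operator
norm of a centered Gram matrix and the Euclidean norm of a residual vector,
while the hypotheses control only one direction or one coordinate at a
time. The original proof closes this gap by covering the sphere and taking
union bounds. Existing alternatives use entropy duality, special functions,
or moment inequalities. This leads to our question: is convexity alone
enough to pass from the scalars to the norms?

We show that it is. If $Y$ is uniform on the unit ball of $\R^p$, then
every symmetric matrix $M$ and every vector $r$ satisfy
\[
\cosh\frac{\|M\|}{8}\le 2^p\,\E\cosh(Y^\top MY),
\qquad
\cosh\frac{\|r\|}{\sqrt p}\le\frac1p\sum_{\ell=1}^p\cosh r_\ell .
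\]
Each is an application of Jensen's inequality. The right-hand sides are
averages of precisely the scalar quantities that the hypotheses control,
so we may take expectations directly.

The contributions of this note are:
\begin{itemize}
\item We prove the finite-sample theorem of \citet[Theorem~2]{shang2026}
from these two inequalities, without quoting any concentration, covering,
or random matrix result.
\item The same argument removes the factor $\log p$ and gives explicit
constants that depend only on the two assumed moment bounds.
\item We include short proofs of the population bound and the overall
bound (their Theorem~1 and Corollary~1), so the whole guarantee can be
checked here.
\end{itemize}

\section{Related Work}

\subsection{PhiBE and Least Squares}

Approximating drift and diffusion by increment moments is the basis of
PhiBE \citep{zhu2024}. The estimator, assumptions and error decomposition
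below are those of \citet{shang2026}, and our population argument is a
condensed form of theirs. We also keep their reduction, through the normal
equations, to a Gram matrix and a residual. This step is standard for least
squares; see \citet[Theorem~2.1]{kuchibhotla2019}. What we replace is the
probabilistic part of the proof.

\subsection{Covering and Concentration}

\citet{shang2026} follow the net method \citep{vershynin2018}. It requires
a bound on the size of a net, a comparison of quadratic forms on the net
and on the sphere, the two-regime Bernstein inequality, and a union bound
over the net. A second union bound, over the coordinates of the residual,
produces the factor $\log p$. Matrix Laplace transform methods avoid nets
but rest on trace inequalities such as Lieb's concavity theorem
\citep{tropp2012}. The factor $\log p$ could also be removed with the
vector-valued Bernstein inequalities of \citet{pinelis1994}, whose
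martingale argument already uses the hyperbolic cosine of a norm. Under
coordinatewise hypotheses, Jensen's inequality suffices.

\subsection{Averaging over Directions}

Replacing a net by an average is an established idea, used for instance by
\citet{hsu2012} and \citet{oliveira2016}. Three arguments are particularly
close to ours. \citet[Proposition~2]{zhivotovskiy2024} treats a bilinear
form by entropy duality, with uniform laws on a product of two shifted
balls. Our volume comparison is the one that appears in his proof.
\citet{liu2025}, following \citet{altschuler2022}, average a moment
generating function over spheres and bound the average from below through
ratios of Bessel functions. \citet[Theorem~3]{bahmani2025} averages moments
of a quadratic form over Gaussian directions. He compares the form at two
coupled points, as we do, and combines this with Gaussian lower tail
estimates, symmetrization, and Lata{\l}a's moment inequality.

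These works reach sharper constants or anisotropic bounds, which PhiBE-Flow
does not require. Our simplification is to read the norm off as a
difference of two \emph{means} of the quadratic form. Since $\cosh$ is even
and convex, this gives the required inequality at once. No entropy,
bilinear form, or anti-concentration estimate enters.

\section{Method}

\subsection{Problem Setting}

Let $X_t\in\R^d$ solve $dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t$, with density
$\rho_t$ and diffusion covariance $\Sigma=\sigma\sigma^\top$. Put
$h=\Delta t\in(0,1]$ and $t_j=jh$ for $0\le j\le L$, where $L\ge1$ and
$Lh\le T$. The data are $N$ independent copies $\Xi_1,\dots,\Xi_N$ of
$\Xi=(X_{t_0},\dots,X_{t_L})$. No independence is assumed along a
trajectory. Errors are measured against
\[
\mu_L(dx,dt)=\frac1L\sum_{j=0}^{L-1}\rho_{t_j}(x)\,dx\,\delta_{t_j}(dt).
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator
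norm of a matrix. We write $A:A'=\sum_{i,j}A_{ij}A'_{ij}$ and
$(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$.

\subsection{Probability Velocity and Its Estimator}

For a vector field $\beta$ and a matrix field $A$, set
\begin{equation}\label{eq:V}
V[\beta,A](x,t)=\beta(x)-\tfrac12A(x)\nabla\log\rho_t(x)
-\tfrac12\nabla\cdot A(x).
\end{equation}
The probability velocity is $v=V[b,\Sigma]$. Its PhiBE approximation is
$\widehat v=V[\widehat b,\widehat\Sigma]$, where, with $W=X_{t+h}-X_t$,
\[
\widehat b(x)=h^{-1}\E[W\mid X_t=x],
\qquad
\widehat\Sigma(x)=h^{-1}\E[WW^\top\mid X_t=x].
\]
Writing $W_j=X_{t_{j+1}}-X_{t_j}$, the loss of a field $u$ on one
trajectory is
\begin{equation}\label{eq:loss}
\mathcal J_\Xi(u)=\frac1L\sum_{j=0}^{L-1}
\left[\|u\|^2-\frac{2\,u\cdot W_j}{h}
-\frac{W_jW_j^\top}{h}:\nabla_xu\right](X_{t_j},t_j).
\end{equation}
Fix deterministic basis fields $\psi_1,\dots,\psi_p$, collected as the
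columns of a $d\times p$ matrix $\Psi(x,t)$, and let
$\mathcal V_p=\{\Psi\theta:\theta\in\R^p\}$. The PhiBE-Flow estimator is
$v_N=\Psi\theta_N$. Here $\theta_N$ minimizes the quadratic function
$\theta\mapsto\sum_k\mathcal J_{\Xi_k}(\Psi\theta)$ if that function is
strictly convex, and $\theta_N=0$ otherwise.

\section{Theoretical Guarantees}

We compare $v$ with $\widehat v$, then $\widehat v$ with $v_N$, and add the
two errors. The hypotheses, which are those of \citet{shang2026}, are
written out in Appendix~\ref{app:proofs}. We fix a compact convex set
$\Omega\subset\R^d$ and put $\mathcal Z=\Omega\times[0,T]$.

\subsection{Population Approximation}

\begin{theorem}[Population approximation]\label{thm:population}
Under the conditions of Appendix~\ref{app:conditions}, there are
$L_v,K>0$, not depending on $h$, such that
\[
\sup_{\mathcal Z}\|v-\widehat v\|\le L_vh+o(h).
\]
If $x_t$ and $\widehat x_t$ are integral curves of $v$ and $\widehat v$
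with $x_0=\widehat x_0$, then, for $t\le T$ and while both stay in $\Omega$,
\[
\|x_t-\widehat x_t\|\le\frac{e^{Kt}-1}{K}L_vh+o(h).
\]
\end{theorem}

See Appendix~\ref{app:population} for the proof. The common starting point
and the restriction to $\Omega$ are also part of the original result, where
they are stated in the proof.

\subsection{Finite-Sample Convergence}

We begin with the deterministic inequalities that carry the argument.

\begin{lemma}[Averaging inequalities]\label{lem:average}
Let $Y$ be uniform on the unit ball of $\R^p$. For every symmetric
$M\in\R^{p\times p}$ and every $r\in\R^p$,
\[
\cosh\frac{\|M\|}{8}\le 2^p\,\E\cosh(Y^\top MY),
\qquad
\cosh\frac{\|r\|}{\sqrt p}\le\frac1p\sum_{\ell=1}^p\cosh r_\ell .
\]
\end{lemma}

In the next statement, $K_G$ and $K_R$ are the sub-exponential constants of
the normalized Gram matrix and residual in Assumption~\ref{ass:sampling},
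and $\kappa=\max(1,K_G)$.

\begin{theorem}[Finite-sample convergence]\label{thm:finite}
Let Assumption~\ref{ass:sampling} hold and let $\delta\in(0,1)$. If
\begin{equation}\label{eq:size}
N\ge1024\,\kappa^2\bigl(p+\log(4/\delta)\bigr),
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|v_N-\widehat v\|_{L^2(\mu_L)}
\le4K_R\sqrt{\frac{p\log(4/\delta)}{Nh}} .
\end{equation}
\end{theorem}

The two proofs are in Appendices~\ref{app:average} and~\ref{app:finite}.

\paragraph{Remark.}
Since $\log(2p/\delta)>1/2$, we have
\[
\log(4/\delta)\le2\log(2p/\delta),
\qquad
p+\log(4/\delta)\le4p\log(2p/\delta).
\]
Hence $N\ge c_0p\log(2p/\delta)$ yields the bound
$C_{\mathcal V}\sqrt{p\log(2p/\delta)/(Nh)}$, with
\[
c_0=4096\,\kappa^2,\qquad C_{\mathcal V}=4\sqrt2\,K_R .
\]
This is Theorem~2 of \citet{shang2026}, with no further dependence on $p$
in the constants.

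\subsection{Overall Convergence}

Let $\|\cdot\|_{L^2(\mu_L;\Omega)}$ denote the $L^2$ norm for the
restriction of $\mu_L$ to $\mathcal Z$.

\begin{corollary}[Overall convergence]\label{cor:overall}
Under the hypotheses of Theorems~\ref{thm:population}
and~\ref{thm:finite}, with probability at least $1-\delta$,
\[
\|v_N-v\|_{L^2(\mu_L;\Omega)}
\le L_vh+4K_R\sqrt{\frac{p\log(4/\delta)}{Nh}}+o(h).
\]
\end{corollary}

This is proved in Appendix~\ref{app:overall}. By the preceding remark, it
contains Corollary~1 of \citet{shang2026}.

\section{Conclusion}

The statistical guarantee for PhiBE-Flow follows from two applications of
Jensen's inequality, the power series of the exponential, and Markov's
inequality. Averaging takes the place of the net and of the union bounds
over directions and coordinates, and it removes the factor $\log p$.

\textbf{Limitations and Future Work.}
The numerical constants are not optimized. As in the original result, the
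basis is fixed in advance, the short-time expansions and exponential
moments are assumed, and the learned velocity is controlled only at the
observation times. Trained features and the trajectories of $v_N$ would
need further arguments.

\appendix
\section{Assumptions and Proofs}\label{app:proofs}

\subsection{Population Conditions}\label{app:conditions}

We use the following conditions from \citet[Appendix~A.1]{shang2026}.
\begin{enumerate}
\item[(P1)] The coefficients are locally smooth, and the solution exists
without explosion up to some time beyond $T$. The density is positive, and
$\rho$ and $\nabla_x\rho$ are continuous near $\mathcal Z$.
\item[(P2)] For each $h$, both $v$ and $\widehat v$ are locally Lipschitz
in space, with constants uniform over $[0,T]$.
\item[(P3)] Let $\mathcal L=b\cdot\nabla+\frac12\Sigma:\nabla^2$ be the
generator and, for fixed $x$, let $f_i(y)=y_i-x_i$. For $f=f_i$ and
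$f=f_if_j$,
\[
\E[f(X_{t+h})\mid X_t=x]
=f(x)+h\mathcal Lf(x)+\tfrac12h^2\mathcal L^2f(x)+o(h^2)
\]
uniformly in $x\in\Omega$. For $f=f_if_j$, this remains true after one
differentiation in $x$. The coefficients of all these expansions are
continuous near $\Omega$.
\end{enumerate}

\subsection{Proof of the Population Approximation}\label{app:population}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
The test functions in (P3) vanish at $x$, and they satisfy
$\mathcal Lf_i(x)=b_i(x)$ and $\mathcal L(f_if_j)(x)=\Sigma_{ij}(x)$.
Dividing (P3) by $h$ therefore gives
\[
(\widehat b,\widehat\Sigma)=(b,\Sigma)+h\,(b^{(1)},\Sigma^{(1)})+o(h)
\]
in the norm $\sup_\Omega(\|\beta\|+\|A\|+\|\nabla\cdot A\|)$ on pairs
$(\beta,A)$, where $(b^{(1)},\Sigma^{(1)})$ has finite norm and does not
depend on $h$. By (P1), $\nabla\log\rho$ is bounded on $\mathcal Z$. Thus
the linear map \eqref{eq:V} is bounded from this norm to the supremum norm
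on $\mathcal Z$, and
\[
\varepsilon:=\sup_{\mathcal Z}\|\widehat v-v\|\le L_vh+o(h)
\quad\text{for any positive }
L_v\ge\sup_{\mathcal Z}\|V[b^{(1)},\Sigma^{(1)}]\|.
\]
Since $\Omega$ is compact and convex, (P2) gives one Lipschitz constant
$K>0$ on $\Omega$ for all the fields $v(\cdot,t)$. Hence
$\|x_t-\widehat x_t\|\le\int_0^t(K\|x_s-\widehat x_s\|+\varepsilon)\,ds$,
and Gr\"onwall's inequality gives
$\|x_t-\widehat x_t\|\le\varepsilon(e^{Kt}-1)/K$.
\end{proof}

\subsection{Proof of the Averaging Inequalities}\label{app:average}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Put $Q(y)=y^\top My$ and choose a unit eigenvector $a$ with
$|Q(a)|=\|M\|$. Since $\E Y=0$,
\[
\tfrac18Q(a)
=\tfrac12\,\E Q\bigl(\tfrac{Y+a}2\bigr)
-\tfrac12\,\E Q\bigl(\tfrac Y2\bigr).
\]
As $\cosh$ is even and convex, Jensen's inequality gives
\[
\cosh\frac{\|M\|}8
\le\tfrac12\,\E\cosh Q\bigl(\tfrac{Y+a}2\bigr)
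+\tfrac12\,\E\cosh Q\bigl(\tfrac Y2\bigr)
\le2^p\,\E\cosh Q(Y).
\]
The last step holds because $(Y+a)/2$ and $Y/2$ are uniform on balls of
radius $1/2$ inside the unit ball, so their densities are at most $2^p$
times that of $Y$.

The second inequality is Jensen's inequality at the points
$r_1^2,\dots,r_p^2$ for the function
$\cosh\sqrt s=\sum_{m\ge0}s^m/(2m)!$, which is convex on $[0,\infty)$.
\end{proof}

\subsection{Finite-Sample Setting and Proof}\label{app:finite}

\paragraph{Linear-basis notation.}
By \eqref{eq:loss},
$\mathcal J_\Xi(\Psi\theta)=\theta^\top H_\Xi\theta-2c_\Xi^\top\theta$,
where
\[
H_\Xi=\frac1L\sum_{j=0}^{L-1}(\Psi^\top\Psi)(X_{t_j},t_j),
\qquad
(c_\Xi)_\ell=\frac1L\sum_{j=0}^{L-1}
\left[\frac{\psi_\ell\cdot W_j}{h}
+\frac{W_jW_j^\top}{2h}:\nabla_x\psi_\ell\right](X_{t_j},t_j).
\]
Let $H,c$ be their expectations, assumed to exist, and let $H_N,c_N$ be
their averages over the $N$ trajectories. Then
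$\|\Psi\theta\|_{L^2(\mu_L)}=\|H^{1/2}\theta\|$, and
$\theta_N=H_N^{-1}c_N$ whenever $H_N\succ0$. When $H\succ0$, define
\[
\theta_\star=H^{-1}c,\qquad
G_\Xi=H^{-1/2}H_\Xi H^{-1/2},\qquad
\eta_\Xi=H^{-1/2}(c_\Xi-H_\Xi\theta_\star).
\]
Thus $\E G_\Xi=I$ and $\E\eta_\Xi=0$. We write $G_N$ and $\eta_N$ for the
corresponding sample averages.

\begin{assumption}[Sampling conditions]\label{ass:sampling}
We have $H\succ0$, $\widehat v\in\mathcal V_p$, and
\begin{equation}\label{eq:identity}
\E\mathcal J_\Xi(u)
=\|u-\widehat v\|_{L^2(\mu_L)}^2-\|\widehat v\|_{L^2(\mu_L)}^2
\qquad(u\in\mathcal V_p).
\end{equation}
For constants $K_G,K_R>0$ that depend neither on $N$ nor on the grid,
\begin{equation}\label{eq:moments}
\E\exp\frac{|a^\top(G_\Xi-I)a|}{K_G}\le2\quad(\|a\|=1),
\qquad
\E\exp\frac{\sqrt h\,|(\eta_\Xi)_\ell|}{K_R}\le2\quad(1\le\ell\le p).
\end{equation}
\end{assumption}

This is Assumption~1 of \citet{shang2026}, which likewise includes the
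integration-by-parts identity \eqref{eq:identity} as a hypothesis. They
express \eqref{eq:moments} through the norm
$\inf\{s>0:\E e^{|U|/s}\le2\}$; the two forms agree by monotone
convergence.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $|\lambda|\le1$, the exponential series gives
$e^{\lambda u}\le1+\lambda u+\lambda^2(e^{|u|}-1)$. So if $Z$ is a sum of
$N$ independent centered variables $U$, each with $\E e^{|U|}\le2$, then
\[
\E\cosh(\lambda Z)\le(1+\lambda^2)^N\le e^{N\lambda^2}.
\]
Set $S=N(G_N-I)/\kappa$ and $R=N\sqrt h\,\eta_N/K_R$. By
\eqref{eq:moments}, each $y^\top Sy$ with $\|y\|\le1$ and each coordinate
$R_\ell$ is such a sum. For $0<\lambda\le1$, apply Lemma~\ref{lem:average}
to $\lambda S$ and $\lambda R$ and take expectations over the data. By
Tonelli's theorem,
\[
\E\cosh\frac{\lambda\|S\|}8\le2^pe^{N\lambda^2},
\qquad
\E\cosh\frac{\lambda\|R\|}{\sqrt p}\le e^{N\lambda^2}.
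\]
Markov's inequality at the level
$\cosh(2N\lambda^2)\ge\frac12e^{2N\lambda^2}$ now gives
\[
\PP\bigl(\|G_N-I\|\ge16\kappa\lambda\bigr)\le2^{p+1}e^{-N\lambda^2},
\qquad
\PP\bigl(\|\eta_N\|\ge2K_R\lambda\sqrt{p/h}\,\bigr)\le2e^{-N\lambda^2}.
\]
Take $\lambda=1/(32\kappa)$ in the first bound and
$\lambda=\sqrt{\log(4/\delta)/N}$ in the second. By \eqref{eq:size}, both
values are at most $1$ and both probabilities are at most $\delta/2$.

Outside these two events, $G_N\succeq\frac12I$. Hence $H_N\succ0$, and
$H_N\theta_N=c_N$ reads $G_NH^{1/2}(\theta_N-\theta_\star)=\eta_N$. The
field $\Psi\theta_\star$ minimizes $\E\mathcal J_\Xi$ on $\mathcal V_p$, so
it equals $\widehat v$ in $L^2(\mu_L)$ by \eqref{eq:identity}. Therefore
\[
\|v_N-\widehat v\|_{L^2(\mu_L)}
=\|G_N^{-1}\eta_N\|\le2\|\eta_N\|
\le4K_R\sqrt{\frac{p\log(4/\delta)}{Nh}} .
\qedhere
\]
\end{proof}

\paragraph{Without realizability.}
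The condition $\widehat v\in\mathcal V_p$ served only to identify
$\Psi\theta_\star$ with $\widehat v$. If it is dropped,
\eqref{eq:identity} shows that $\Psi\theta_\star$ is the orthogonal
projection of $\widehat v$ onto $\mathcal V_p$. Then \eqref{eq:rate} holds
with $\inf_{u\in\mathcal V_p}\|u-\widehat v\|_{L^2(\mu_L)}$ added to its
right-hand side.

\subsection{Proof of the Overall Convergence}\label{app:overall}

\begin{proof}[Proof of Corollary~\ref{cor:overall}]
Since $\mu_L$ is a probability measure,
\[
\|v_N-v\|_{L^2(\mu_L;\Omega)}
\le\|v_N-\widehat v\|_{L^2(\mu_L)}+\sup_{\mathcal Z}\|\widehat v-v\|.
\]
Apply Theorems~\ref{thm:finite} and~\ref{thm:population} to the two terms.
\end{proof}

\end{document}
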